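# The price of corruption in linear contextual bandits, with and without subset regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study linear contextual bandits in which an adversary may alter a reward after seeing the pulled arm. Arms and parameter have norm at most one, noise is bounded, the corruption budget is known, and context sets need not be i.i.d. Let the dimension be at most $d$, let each round offer at most $n$ arms, and put $k=\min\{n,d\}\ge2$. For total corruption $1\le C\le 2^{-16}T$, we show that the minimax regret over $T$ rounds has order
$$\min\Big\{T,\ \sqrt{kCT},\ dC\ln\big(e+\tfrac{kT}{d^2C}\big)\Big\},$$
up to an additive $O(d\sqrt T\ln T)$. The known lower bound $\Omega(dC)$ is therefore not tight.

We then impose the subset regularity condition of Kapoor, Patel and Kar (2019), with eigenvalue ratio $\kappa\le1/16$, noise bound $\sigma\le1$ and corruption rate $\eta\le2^{-13}\kappa$. For large $T$, the minimax regret per round has order
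$$\sigma\min\Big\{\kappa,\ \sqrt{k\eta\kappa},\ \eta d\ln\big(e+\tfrac{k}{\sigma\eta d^2}\big)\Big\}.$$
In particular, no algorithm attains the dimension-free $O(\eta T)$ corruption term that they state under this condition. Our upper bounds use polynomial-time algorithms.

**Keywords** Linear contextual bandits · Adversarial corruption · Minimax lower bounds

## 1 Introduction

A recommendation system learns from clicks, and an attacker can suppress some of them. If the attacker sees which item is displayed, it can spend its whole budget hiding one good item. The system does not know which item this is, so it must test all of them for a long time, even when no attack is under way. This is why $C$ units of corruption can cost $dC$ regret in dimension $d$.

Kapoor et al. (2019) proposed a way around this multiplication. Their *subset regularity* condition asks that no $\eta$ fraction of the rounds carry more than a small share $\kappa$ of the information, whichever arms are pulled. Their Theorem 7 states that, for $\kappa=1/16$ and rewards in $[-B,B]$, an adversary who corrupts an $\eta$ fraction of the rounds adds only $\eta BT$ to the regret. They also ask whether further assumptions on $\eta$ can give sublinear uncorrupted regret.

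We determine, up to absolute constants, the long-run regret that subset regularity permits. The condition lets the noise level replace the reward range. At a fixed $\kappa$, however, it does not reduce the dependence on the dimension. The regret per round can stay above an absolute constant while $\eta$ tends to zero.

The same construction improves the lower bound for the standard model with no regularity assumption. If the feature vectors double in length from time to time, the learner has to repeat its tests after every doubling. The attacker needs to pay for only one of these scales. This multiplies $dC$ by a logarithm, which we identify.

### 1.1 Organization

Section 2 compares our results with earlier ones and Sect. 3 fixes notation. Section 4 treats arbitrary contexts and Sect. 5 treats subset regular contexts. Section 6 lists limitations. Proofs are in the appendices.

## 2 Related works and our contributions

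### 2.1 Corrupted linear bandits

Lykouris et al. (2018) studied corruptions chosen before the learner's arm is revealed. For the stronger adversary who sees the arm, Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound. He et al. (2022) obtained regret $\tilde O(d\sqrt T+dC)$ for contextual problems with known $C$. Liu et al. (2024) compare the two adversaries and list these as the best bounds in $C$. Recent work treats heavy tails (Tani and Futami 2026) and adversarial reward vectors (Di and Gu 2026). Algorithms for misspecified models give a corruption term of order $\sqrt{dCT}$ (Foster et al. 2020; see Liu et al. 2024).

Theorems 1 and 2 close the logarithmic gap in the corruption term and determine its dependence on the number of arms.

### 2.2 Assumptions on contexts and corruptions

Subset regularity adapts conditions that Bhatia et al. (2015) used for batch regression. Bogunovic et al. (2021) analyse a greedy policy under a different assumption, randomly perturbed contexts. Chen et al. (2021) allow arbitrary contexts but require the corrupted rounds to be random, and they obtain a corruption term that scales with the noise level. To our knowledge, Theorems 3 and 4 are the first matching bounds under subset regularity.

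### 2.3 Techniques

Hiding one arm among many is the idea behind the $\Omega(dC)$ bound. Li et al. (2019) used geometrically growing contexts to show that a logarithm is necessary in uncorrupted linear bandits. Our lower bound combines these ideas and makes the resulting sequence regular at every time.

Our algorithms use the uncertainty weights of He et al. (2022), exploration of wide arms as in Chu et al. (2011), and inverse gap weighting (Foster and Rakhlin 2020) with a reweighted design (Foster et al. 2021). Two further steps remove the extra logarithms: a bound on the trace of the square root of the weighted Gram matrix, and synthetic examples that keep an online regressor near a reference model.

## 3 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $e_0,e_1,\dots$ for the standard basis. Throughout, $d,n,T\ge2$ and $k=\min\{n,d\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise. For $C>0$ and $s\in(0,1]$, define
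$$\Psi(C,s)=\min\Big\{sT,\ \sqrt{ksCT},\ dC\ln\Big(e+\frac{kT}{d^2C}\Big)\Big\}.$$

## 4 Arbitrary contexts

### 4.1 Problem setting

An unknown vector $w^*$ lies in the unit ball of a space of dimension at most $d$. In round $t$ the learner sees a nonempty set $A_t$ of at most $n$ vectors in that ball, which may depend on the past. It pulls $x_t\in A_t$. The clean reward is $r_t^*=\langle w^*,x_t\rangle+\xi_t$. The noise has mean zero given the past and $x_t$, and $|\xi_t|\le\sigma\le1$. In this section $\sigma=1$.

### 4.2 Adversary model

After seeing the history, $x_t$ and $r_t^*$, the adversary chooses $b_t$, and the learner observes $r_t=r_t^*+b_t$. In this section the constraint is $\sum_t|b_t|\le C$, with $C$ known.

### 4.3 Notions of regret

We use the uncorrupted regret
$$R_T^*=\mathbb E\sum_{t\le T}\Big(\max_{x\in A_t}\langle w^*,x\rangle-\langle w^*,x_t\rangle\Big).$$
Theorem 7 of Kapoor et al. concerns $\bar R_T=R_T^*-\mathbb E\sum_tb_t$. Our adversaries only lower rewards, so all our lower bounds also hold for $\bar R_T$.

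### 4.4 A minimax regret lower bound

**Theorem 1** *Let $1\le C\le2^{-16}T$. There is a fixed sequence of context sets on which every policy has $R_T^*=\Omega(\Psi(C,1))$ for some $w^*$ and some adversary.*

For $d=n=2$ the bound is $\Omega(C\ln(T/C))$. Taking $C=T^{2/3}$ shows that no guarantee of the form $\tilde O(\sqrt T)+O(C)$ is possible, even in this case.

### 4.5 A matching algorithm

Algorithms 1 and 2 clip observed rewards to $[-2,2]$, which cannot increase $|b_t|$. They use two standard tools.

* **Online Newton step (ONS)** (Hazan et al. 2007). On any sequence of at most $T$ examples with $\|x\|\le1$ and $|y|\le2$, ONS predicts with vectors $\theta$ in the unit ball. Its total square loss exceeds that of any fixed vector in the ball by $O(d\ln T)$.
* **Approximate optimal design** (Kiefer and Wolfowitz 1960; Lattimore and Szepesvári 2020, Ch. 21). For a finite family $X$ of rank at most $k$, one can efficiently find a distribution $\bar p$ on $X$ such that $\langle u,x\rangle^2\le2k\,\mathbb E_{x'\sim\bar p}\langle u,x'\rangle^2$ for all $u$ and all $x\in X$.

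**Algorithm 1** BAND$(s,Z)$

Set $\rho=\sqrt{k(Z+d\ln T)/T}$. Each call supplies an arm set $A$ and a reference vector $v$ with $\|v\|\le1$. Let $\theta$ be the current ONS vector.

1. *Repair.* If $|\langle\theta-v,x\rangle|>2s$ for some $x\in A$, give ONS the synthetic example $(x,\langle v,x\rangle)$, and pull an arm maximizing $\langle v,\cdot\rangle$.
2. *Sample.* Otherwise let $\gamma(x)=\max_{x'\in A}\langle\theta,x'-x\rangle$, and let $\bar p$ be a design for the vectors $x/\sqrt{1+\gamma(x)/\rho}$. Pull $x$ with probability $\bar p(x)/(1+\gamma(x)/\rho)$, putting the remaining probability on an arm with $\gamma=0$. Give ONS the pulled arm and its reward.

**Lemma 1** *For a call in round $t$, let $E_t=\max_{x\in A}|\langle w^*-v,x\rangle|$. Suppose that, summing over calls,*
$$\mathbb E\sum_t\Big[(s+E_t)|b_t|+E_t^2\,\mathbb I\{E_t>s\}\Big]=O(Z+1).\tag{1}$$
*Then the expected uncorrupted regret of BAND, relative to the best arms in the supplied sets, is $O\big(\sqrt{kT(Z+d\ln T)}\big)$.*

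**Algorithm 2** WIDE$(C)$

Set $s=\min\{1,d^2C/(kT)\}$, $\bar\omega=1/(d\ln 2T)$, $V=I$ and $h=0$. In each round:

1. Let $v$ be the projection of $V^{-1}h$ onto the unit ball in the norm $\|\cdot\|_V$. Let $W(x)=4\|x\|_{V^{-1}}$.
2. Let $A$ consist of those $x\in A_t$ with $\langle v,x\rangle+W(x)\ge\max_{x'\in A_t}(\langle v,x'\rangle-W(x'))$.
3. If $\max_AW\le s$, call BAND$(s,sC)$ on $(A,v)$.
4. Otherwise pull $x_t\in\arg\max_AW$ and set $\omega_t=\min\{\bar\omega,\,1/(C\|x_t\|_{V^{-1}})\}$. Add $\omega_tx_tx_t^\top$ to $V$ and $\omega_tr_tx_t$ to $h$.

**Theorem 2** *For every known $C\ge1$, a polynomial-time policy has $R_T^*=O\big(\Psi(C,1)+d\sqrt T\ln T\big)$.*

## 5 Subset regular contexts

### 5.1 Adversary model

We now use the adaptive adversary of Kapoor et al. For every $t$, at most $\eta t$ of the first $t$ rounds have $b_\tau\ne0$. The corruptions may have any size. The learner knows $\eta>0$, the noise bound $\sigma\in(0,1]$, and the ratio $\kappa$ defined next.

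### 5.2 Data hardness

**Definition 1** The context sets are *$(\eta,\kappa,T_0)$-regular* if for every $T_0\le t\le T$ there is $\lambda_t>0$ with the following property. For every selection $x^\tau\in A_\tau$ and every $S\subseteq[t]$ with $|S|\le\lceil\eta t\rceil$,
$$\lambda_{\max}\Big(\sum_{\tau\in S}x^\tau (x^{\tau})^\top\Big)\le\kappa\lambda_t,\qquad \lambda_{\min}\Big(\sum_{\tau\in[t]\setminus S}x^\tau (x^{\tau})^\top\Big)\ge\lambda_t .$$

For $\kappa=1/16$ this is the hypothesis of their Theorem 7, with $\eta t$ rounded up. Adaptively chosen contexts must satisfy it almost surely.

### 5.3 A minimax regret lower bound

**Theorem 3** *Let $\kappa\le1/16$, $\eta\le2^{-13}\kappa$ and $T\ge8/\eta$. There is a fixed $(\eta,\kappa,\lceil1/\eta\rceil)$-regular sequence, of dimension at most $d$ and with at most $n$ arms per round, on which every policy has*
$$R_T^*=\Omega\big(\Psi(\sigma\eta T,\sigma\kappa)\big)=\Omega\Big(\sigma T\min\Big\{\kappa,\sqrt{k\eta\kappa},\eta d\ln\Big(e+\frac k{\sigma\eta d^2}\Big)\Big\}\Big)$$
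*for some $w^*$ and some adversary. All rewards lie in $[-1,1]$, and $\lambda_t/t$ is bounded below independently of $T$.*

**Corollary 1** *Let $\kappa=1/16$, $\sigma=1$, $\eta\le2^{-17}$ and $T\ge8/\eta$. On regular contexts, every policy has worst-case regret $\bar R_T=\Omega(T)$ if $n,d\ge1/\eta$, and $\bar R_T=\Omega(\sqrt\eta\,T)$ if $n=2$ and $d\ge1/\sqrt\eta$.*

Fix a small $\eta$ and let $T\to\infty$. Either bound contradicts the guarantee $O(d\sqrt{T\ln T})+\eta BT$ in Theorem 7 of Kapoor et al., even if the hidden constant depends on $\lambda_t/t$. The gap is in the last step of their proof, where a confidence radius containing $\eta BT$ is multiplied by widths of order $t^{-1/2}$. These products do not sum to $O(\eta BT)$.

For multi-armed bandits with a stochastic adversary, Kapoor et al. obtain sublinear uncorrupted regret once $\eta$ is small compared with the gap. Subset regularity does not support an analogue for the adaptive adversary.

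**Corollary 2** *Under the hypotheses of Theorem 3, with $d=n=2$, every policy has $R_T^*\ge\sigma\eta T/1024$ on some regular instance in which the two arms of every two-arm round differ in mean by $2^{-13}\sigma\kappa$.*

### 5.4 A matching algorithm

Let $M_t=\sum_{\tau\le t}x_\tau x_\tau^\top$ and $\ell_t=\lambda_{\min}(M_t)$. Let $\phi$ be the Huber (1964) loss whose derivative clips its argument to $[-2\sigma,2\sigma]$. The following procedure runs alongside any rule for pulling arms.

**Algorithm 3** TRIM

1. Put $t_1=\lceil\sqrt T\rceil$. Let $t_{j+1}$ be the first $t$ with $\ell_t>2\ell_{t_j}$, or $T$ if there is none. Epoch $j$ is $(t_j,t_{j+1}]$.
2. At time $t_j$, minimize $\sum_{\tau\le t_j}\phi(r_\tau-\langle w,x_\tau\rangle)$ over $w$. Let $v_j$ be the Euclidean projection of a minimizer onto the unit ball.
3. During epoch $j$, output the reference vector $v_j$, and output the reward $r'_t$ obtained by clipping $r_t$ to $\langle v_j,x_t\rangle\pm2\sigma$.

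Below, "large $T$" means larger than a threshold depending only on $d,\eta,\kappa,\sigma,T_0$.

**Lemma 2** *Let the contexts be $(\eta,\kappa,T_0)$-regular with $\kappa\le1/16$, and let $s=14\sigma\kappa$. For $t$ in epoch $j$, put $E_t=\max_{x\in A_t}|\langle w^*-v_j,x\rangle|$. For large $T$, with probability at least $1-1/T$,*
$$\sum_{t>t_1}E_t^2\,\mathbb I\{E_t>s\}=O(s^2\eta T).$$

**Theorem 4** *Let $\kappa\le1/16$. For large $T$, a polynomial-time policy has $R_T^*=O(\Psi(\sigma\eta T,\sigma\kappa))$ on all $(\eta,\kappa,T_0)$-regular instances.*

Together, Theorems 3 and 4 show that long-run regret $O(\sigma\eta)$ per round, uniformly in the dimension, is possible exactly when $\kappa=O(\eta)$.

## 6 Discussion and future work

Our hard context sequences change over time and include rounds with a single arm, as the model permits. They do not rule out better guarantees for i.i.d. Gaussian contexts, the main example of Kapoor et al. Our upper bounds need bounded noise and known corruption parameters. We have not optimized the additive term in Theorem 2, the threshold on $T$ in Theorem 4, or the absolute constants.

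## A Proofs from Sect. 4

### The hard instances

Both lower bounds use the following family. Fix $0<s\le\sigma\le1$ and an integer $N\ge1$. Put $q=\sigma N/T$ and $\delta=2^{-13}$. Take positive integers $J,G,K$ and write $m=GK$. Call $(J,G,K,\Delta)$ *admissible* if $K\le n-1$, $m\le d-1$ and
$$8J^2Gmq\le\Delta\le\min\{\delta s,\,2^{-J-1}\}.\tag{2}$$
Then $JG\le T/4$. Hence $L=\lfloor T/(4JG)\rfloor\ge T/(8JG)$, and
$$\Delta L\ge Jm\sigma N.\tag{3}$$

*Contexts.* Work in the span of $e_0,\dots,e_m$, and split $[m]$ into $G$ groups of size $K$. There are $J$ phases, with scales $a_j=2^{j+1}\Delta\le1$. In phase $j$, each group receives $L$ *choice rounds* with the set
$$\{2\Delta e_0\}\cup\{a_je_i: i\text{ in the group}\}.$$
All other rounds are *forced*: they offer a single arm $\alpha e_i$ with $0\le\alpha\le a_J$. Up to the end of phase $j$ we require $\alpha\le a_j$. The whole sequence is fixed in advance.

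*Rewards.* The null parameter is $w^0=e_0/2$. The alternatives are $w^{ij}=e_0/2+2^{-j}e_i$ for $i\in[m]$ and $j\in[J]$. An arm of mean $\mu\le\sigma/2$ pays $\pm\sigma/2$, with probability $1/2+\mu/\sigma$ for the plus sign. An arm of larger mean pays its mean. Thus the arm $2\Delta e_0$ always has mean $\Delta$, while $a_je_i$ has mean $0$ under $w^0$ and $2\Delta$ under $w^{ij}$.

*Adversary.* There is no corruption under $w^0$. Under $w^{ij}$, suppose a multiple of $e_i$ with mean $\mu$ is pulled and pays $+\sigma/2$. The adversary flips the sign with probability $(\mu/\sigma)/(1/2+\mu/\sigma)$, so that the observed sign is fair. It stops permanently when phase $j$ ends or when a flip would violate its budget.

*Coupling.* Run the policy under $w^0$. Up to the end of phase $j$, whenever a multiple of $e_i$ pays $-\sigma/2$, *mark* the round independently with probability $2\mu/\sigma$. Here $\mu\le2\Delta\le\sigma/2$ is the arm's mean under $w^{ij}$. Declare the clean reward under $w^{ij}$ to be positive if the null reward is positive or the round is marked. This gives the correct joint law of clean and observed rewards, with marks as flips. Up to the end of phase $j$, the two runs coincide as long as the budget covers the marks.

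**Lemma 3** *Suppose that for every $(i,j)$, with probability at least $7/8$, the budget allows flipping all marked forced rounds together with any $N$ choice rounds. Then every policy has $R_T^*\ge Jm\sigma N/64$ under $w^0$ or under some $w^{ij}$.*

*Proof* In the null run, let $T_{il}$ count the pulls of $a_le_i$ in the choice rounds of phase $l$. The null regret is $R_0=\Delta\sum_{i,l}\mathbb ET_{il}$. Put
$$Y_{ij}=2\Delta\sum_{l\le j}2^{l-j}T_{il}.$$
This is the sum of the means, under $w^{ij}$, of these pulls in phases $1,\dots,j$. Summing the geometric series gives $\sum_{i,j}\mathbb EY_{ij}\le4R_0$.

Suppose $R_0<Jm\sigma N/64$. Then some pair has $\mathbb EY_{ij}<\sigma N/16$, so $Y_{ij}\le\sigma N/8$ with probability at least $1/2$. Given such a null run, the expected number of marked choice rounds is at most $2Y_{ij}/\sigma\le N/4$. That number is therefore at most $N$ with conditional probability at least $3/4$.

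So, with probability at least $3/8-1/8=1/4$, the two runs coincide through phase $j$ and $Y_{ij}\le\sigma N/8$. On this event $T_{ij}\le\sigma N/(16\Delta)\le L/2$ by (3). Under $w^{ij}$, each choice round that offers $a_je_i$ costs at least $\Delta$ unless that arm is pulled. The expected regret is at least $\Delta L/8\ge Jm\sigma N/8$. □

**Lemma 4** *If $U:=\delta s/(8q)\ge1$, some admissible tuple has $Jm\sigma N=\Omega(\Psi(\sigma N,s))$.*

*Proof* Since $\sigma N=qT$, it suffices to obtain
$$Jm=\Omega\Big(\min\Big\{U,\ \sqrt{kU},\ d\ln\Big(e+\frac{k}{d^2q}\Big)\Big\}\Big).$$
Take $K=\min\{k-1,\lfloor U\rfloor\}$, $G=\min\{\lfloor(d-1)/K\rfloor,\lfloor\sqrt{U/K}\rfloor\}$ and $\Delta=8J^2G^2Kq$. Condition (2) becomes
$$\text{(a) } J^2G^2K\le U,\qquad\text{(b) } 2^{J+4}J^2G^2Kq\le1.$$
Both hold at $J=1$. Let $J$ be the largest integer satisfying both.

If (a) fails at $J+1$, then $4J^2G^2K>U$, so $Jm>\sqrt{KU}/2$. This suffices because $K\ge\min\{k,U\}/2$.

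Otherwise (a) holds at $J+1$ and (b) fails there. From $4G^2K\le U$ we get $K=k-1$ and $G=\lfloor(d-1)/K\rfloor$, so $m\ge d/4$. The failure of (b) gives
$$2^{J+5}(J+1)^2>\frac{K}{m^2q}\ge\frac{k}{2d^2q}.$$
As $J\ge1$, it follows that $J=\Omega(\ln(e+k/(d^2q)))$. □

*Proof of Theorem 1* Take $\sigma=s=1$ and $N=\lfloor C\rfloor$, so that $U\ge1$. Let every forced round offer $\{0\}$. No forced round is marked, and each flip has magnitude one. Apply Lemmas 3 and 4. □

### The upper bound

*Proof of Lemma 1* We compare the square losses of ONS and $w^*$. In a sampling round put $u_t=\langle\theta-w^*,x_t\rangle$, so that $|u_t|\le2s+E_t$. The loss difference is
$$u_t^2-2u_t\xi_t-2u_tb_t\ge u_t^2-2u_t\xi_t-4(s+E_t)|b_t|.$$
In a repair round it is at least $4s^2-E_t^2\ge3s^2-E_t^2\mathbb I\{E_t>s\}$. Since $\mathbb E[u_t\xi_t]=0$, the ONS guarantee and (1) give
$$\mathbb E\Big[\sum_{\rm sample}u_t^2+\sum_{\rm repair}s^2\Big]=O(Z+d\ln T).\tag{4}$$

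A repair round has regret at most $2E_t$. By (1) and (4), $\mathbb E\sum_{\rm repair}E_t^2=O(Z+d\ln T)$. By Cauchy–Schwarz, these rounds cost $O(\sqrt{T(Z+d\ln T)})$.

In a sampling round, let $p$ be the sampling distribution, let $x^*$ be the best arm in $A$, and put $D=\mathbb E_p\langle\theta-w^*,x\rangle^2$. The design property gives
$$\langle w^*-\theta,x^*\rangle\le\sqrt{2kD\,(1+\gamma(x^*)/\rho)}\le\rho+\gamma(x^*)+\frac{kD}{2\rho}.$$
Also $\mathbb E_p\gamma\le\rho$ and $\sqrt D\le\rho/2+D/(2\rho)$. The conditional regret is therefore
$$\langle w^*-\theta,x^*\rangle-\gamma(x^*)+\mathbb E_p\gamma+\mathbb E_p\langle\theta-w^*,x\rangle\le3\rho+\frac{kD}\rho.$$
Sum over rounds, and use (4) and the value of $\rho$. □

*Proof of Theorem 2* Every policy has regret at most $2T$. By Lemma 1, BAND$(1,C)$ with $v=0$ has regret $O(\sqrt{kCT}+d\sqrt{T\ln T})$. We show that WIDE attains the third term of $\Psi$. The learner then runs whichever policy has the smallest bound. For later use, we assume only that $\sum|b_t|\le C$ with probability at least $1-1/T$.

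*Confidence sets.* Sums here range over the rounds that use step 4. We have
$$V^{-1}h-w^*=V^{-1}\Big(-w^*+\sum\omega_tb_tx_t+\sum\omega_t\xi_tx_t\Big).$$
The first two terms in parentheses each have $V^{-1}$-norm at most one, by the choice of weights and the monotonicity of $V$. For the third we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $y_t$, conditionally $R$-sub-Gaussian $\zeta_t$, and $V_t=\lambda I+\sum_{\tau\le t}y_\tau y_\tau^\top$, it states that with probability at least $1-1/T$, for all $t$,
$$\Big\|\sum_{\tau\le t}\zeta_\tau y_\tau\Big\|_{V_t^{-1}}^2\le R^2\big(\ln\det(V_t/\lambda)+2\ln T\big).\tag{5}$$
Take $y_t=\sqrt{\omega_t}x_t$, $\zeta_t=\sqrt{\omega_t}\xi_t$, $\lambda=1$ and $R^2=\bar\omega$. Since $\ln\det V\le d\ln2T$, the right side is at most $3$.

Hence, outside an event of probability $2/T$, the budget holds and $\|v-w^*\|_V\le4$ throughout. That event adds $O(1)$ to the regret and to the left side of (1). Outside it, the best arm always belongs to $A$.

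*Step 3.* Here $E_t\le s$, so (1) holds with $Z=sC$. By Lemma 1 and the choice of $s$, these rounds cost $O(dC+d\sqrt{T\ln T})$.

*Step 4.* Let $z_t=\|x_t\|_{V^{-1}}$, evaluated before the update, and let $F=\sum z_t$. As $x_t$ is the widest arm in $A$, its regret is at most $4W(x_t)=16z_t$. There are at most $4F/s$ such rounds. The final matrix $V$ satisfies
$$\operatorname{tr}V^{1/2}=\operatorname{tr}V^{-1/2}+\sum\omega_tx_t^\top V^{-1/2}x_t\le d+\sum\omega_tz_t\le d+\frac{4F}{sC}.$$
By the AM–GM inequality, $\ln\det V\le2d\ln(1+4F/(sdC))$.

Since $\omega_tz_t^2\le1$, we have $\sum\omega_tz_t^2\le2\sum\ln(1+\omega_tz_t^2)=2\ln\det V$. If $\omega_t<\bar\omega$, then $z_t=C\omega_tz_t^2$. Applying Cauchy–Schwarz to the other rounds gives
$$F\le4dC\ln\Big(1+\frac{4F}{sdC}\Big)+d\sqrt{2T}\ln2T.$$
Now use $\ln(1+4y/s)\le\ln(1+32/s)+y/8$ with $y=F/(dC)$. This yields
$$F\le8dC\ln(1+32/s)+2d\sqrt{2T}\ln2T.$$
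Finally, $\ln(1+32/s)=O(\ln(e+kT/(d^2C)))$. □

## B Proofs from Sect. 5

*Proof of Theorem 3* Use the family of Appendix A with $s=\sigma\kappa$ and $N=\lfloor\eta T/8\rfloor\ge\eta T/16$. Put $Q=\kappa/\eta$. Then $U\ge\delta Q\ge1$, and (2) implies $Jm\le Q/4096$. For any admissible tuple, we choose forced rounds that make the sequence regular and satisfy the hypothesis of Lemma 3. The theorem then follows from Lemmas 3 and 4.

*Forced rounds.* Let $P=\lfloor Q/16\rfloor\ge Q/32$ and $H=\lceil10T/Q\rceil\le11T/Q$. Note that $m+1\le P/2$.

The first $T'=\lceil T/2\rceil$ rounds are forced and have period $P$. The last $m+1$ rounds of each period offer $a_1e_0,\dots,a_1e_m$ in turn, and the others offer $0$. The $J$ phases follow. Phase $j$ begins with $H$ forced pulls of $a_je_i$ for each $i=0,\dots,m$, and continues with its choice rounds. This uses at most $T'+J(m+1)H+T/4\le T$ rounds. Any remaining rounds offer $0$ and count as part of phase $J$.

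*Regularity.* Let $t\ge1/\eta$, so that $\lceil\eta t\rceil\le2\eta t$. Let $j$ be the phase of round $t$, with $j=1$ for $t\le T'$. We claim that $\lambda_t=2\eta ta_j^2/\kappa$ works.

Every arm offered so far has norm at most $a_j$, which gives the upper eigenvalue bound. For the lower bound there are two cases.

* If $j=1$, each $a_1e_i$ has been forced at least $\lfloor t/(2P)\rfloor\ge t/(4P)\ge4\eta t/\kappa$ times. At least $2\eta t/\kappa$ of these pulls survive the removal of $S$.
* If $j\ge2$, each $(a_j/2)e_i$ has been forced at least $H\ge10\eta t/\kappa$ times. At least $8\eta t/\kappa$ of these pulls survive.

In both cases the smallest eigenvalue is at least $\lambda_t$. Moreover $a_1=4\Delta\ge32q\ge2\sigma\eta$, so $\lambda_t/t$ is bounded below independently of $T$.

*Budget.* Fix $(i,j)$. The forced pulls of $a_1e_i$ in the first $T'$ rounds are marked independently, with a common probability $p\le2\Delta/\sigma\le2\delta\kappa$. Let $S_r$ count the marks among the first $r$ of them. Since $S_r/r$ is a reverse martingale, Doob's inequality gives
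$$\mathbb P\Big(\sup_r\frac{S_r}r>\frac{\eta P}4\Big)\le\frac{4p}{\eta P}\le256\delta.$$
The $r$th pull occurs no earlier than round $rP/2$. Outside this event, there are thus at most $\eta t/2$ marks by each time $t\le T'$.

The later forced rounds, up to phase $j$, have at most $4H\Delta/\sigma\le44\delta\eta T$ marks in expectation. They have more than $\eta T/8$ with probability at most $352\delta$.

The two failure probabilities sum to $608\delta<1/8$. Outside these events, the forced marks and any $N$ choice rounds total at most $\eta T'/2+\eta T/4\le\eta T'$. So the budget also holds at every $t>T'$. □

*Proof of Corollary 1* Substitute the parameters into Theorem 3, bound the logarithm below by one, and use $\bar R_T\ge R_T^*$. □

*Proof of Corollary 2* In the preceding construction take $J=G=K=1$ and $\Delta=\delta\sigma\kappa$. This is admissible because $8q\le\sigma\eta\le\Delta$. Under both parameters, the gap in every choice round is $\Delta$. Lemma 3 gives regret at least $\sigma N/64\ge\sigma\eta T/1024$. □

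*Proof of Lemma 2* Definition 1 gives $\lambda_t\le\ell_t$. Hence, for $t\ge T_0$, every $u$, and every $S\subseteq[t]$ with $|S|\le\lceil\eta t\rceil$,
$$\sum_{\tau\in S}\max_{x\in A_\tau}\langle u,x\rangle^2\le\kappa\ell_t\|u\|^2\le\kappa\|u\|_{M_t}^2.\tag{6}$$

*Growth.* By (6), $\ell_t\le\ell_{t'}/(1-\kappa)$ whenever $0\le t-t'\le\lceil\eta t\rceil$. So $\ell_{t_{j+1}}\le3\ell_{t_j}$ and $\ln(\ell_T/\ell_{T_0})=O(\eta^{-1}\ln T)$. In particular there are $O(\eta^{-1}\ln T)$ epochs. Splitting $[t]$ into $\lceil1/\eta\rceil$ sets also gives $\lambda_{\max}(M_t)\le\lceil1/\eta\rceil\ell_t$.

*Noise.* Condition on the first $T_0$ rounds and apply (5) to the later ones, with $\lambda=\ell_{T_0}$. The matrix in (5) is dominated by $M_t$, and the growth bounds control its determinant. The first $T_0$ rounds contribute at most $\sigma\sqrt{T_0}$ in $M_t^{-1}$-norm. So, with probability at least $1-1/T$,
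$$\Big\|\sum_{\tau\le t}\xi_\tau x_\tau\Big\|_{M_t^{-1}}\le\nu\quad\text{for all }T_0\le t\le T,\qquad\text{where }\nu^2=O(T_0+d\eta^{-1}\ln T).$$
We work on this event. Take $T$ large enough that $t_1\ge T_0$ and $\nu\le\sigma\sqrt{\kappa\eta t_1}$.

*One estimate.* Fix $j$ and write $t=t_j$ and $M=M_t$. Let $f$ be the Huber objective. Then
$$-\nabla f(w^*)=\sum_{\tau\le t}\xi_\tau x_\tau+g_j,\qquad g_j=\sum_{\tau\le t:\,b_\tau\ne0}\big(\phi'(\xi_\tau+b_\tau)-\xi_\tau\big)x_\tau.$$
The coefficients in $g_j$ are at most $3\sigma$ in absolute value. By (6),
$$\Gamma_j:=\|\nabla f(w^*)\|_{M^{-1}}\le\nu+\frac{\|g_j\|}{\sqrt{\ell_t}}\le4\sigma\sqrt{\kappa\eta t}.\tag{7}$$

Put $R=\sigma\sqrt{\eta t/\kappa}$, so that $\Gamma_j\le R/4$. If $\|u\|_M\le R$, then (6) shows that fewer than $\lceil\eta t\rceil$ rounds have $|\langle u,x_\tau\rangle|>\sigma$. On all other uncorrupted rounds, the loss is quadratic between $w^*$ and $w^*+u$. Using convexity on the two excluded sets of rounds, and (6) for each of them, we get
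$$\langle\nabla f(w^*+u),u\rangle\ge(1-2\kappa)\|u\|_M^2-\Gamma_j\|u\|_M.$$
This is positive when $2\Gamma_j<\|u\|_M\le R$. By convexity, every minimizer is within $2\Gamma_j$ of $w^*$ in $M$-norm. Projection does not increase Euclidean distance to $w^*$, so $\ell_{t_j}\|v_j-w^*\|^2\le4\Gamma_j^2$.

*One epoch.* Apply (6) at time $t_{j+1}$. For every set $S$ of at most $\lceil\eta t_{j+1}\rceil$ rounds in epoch $j$,
$$\sum_{\tau\in S}E_\tau^2\le12\kappa\Gamma_j^2\le192\sigma^2\kappa^2\eta t_j<s^2\lceil\eta t_{j+1}\rceil.$$
Thus fewer than $\lceil\eta t_{j+1}\rceil$ rounds of the epoch have $E_\tau>s$. The sum of $E_\tau^2$ over those rounds is at most $12\kappa\Gamma_j^2$.

*All epochs.* Call the first $t_1$ rounds epoch $0$, and let $N_i$ count the corrupted rounds in epoch $i$. Split $g_j$ by epochs and apply (6) at the end of each. Since $\ell_{t_{i+1}}\le2^{i+1-j}\ell_{t_j}$ for $i<j$,
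$$\frac{\|g_j\|}{\sqrt{\ell_{t_j}}}\le3\sigma\sqrt\kappa\sum_{i<j}2^{(i+1-j)/2}\sqrt{N_i}.$$
Young's convolution inequality, $\sum_iN_i\le\eta T$ and (7) give
$$\sum_j\Gamma_j^2=O\big(\sigma^2\kappa\eta T+\nu^2\eta^{-1}\ln T\big).$$
For large $T$ the first term dominates. Multiplying by $12\kappa$ proves the lemma. □

*Proof of Theorem 4* Pull arbitrary arms for the first $t_1$ rounds, at cost $O(\sqrt T)$, and run TRIM. Sums below range over $t>t_1$. On the event of Lemma 2,
$$\#\{t:E_t>s\}=O(\eta T),\qquad\sum E_t\,\mathbb I\{E_t>s\}=O(s\eta T).$$
Let $b'_t=r'_t-r_t^*$. We always have $|b_t'|\le3\sigma+E_t$. Because $s\le\sigma$, we have $b'_t=0$ in every uncorrupted round with $E_t\le s$. Therefore
$$\sum|b'_t|=O(\sigma\eta T),\qquad\sum\Big[(s+E_t)|b'_t|+E_t^2\,\mathbb I\{E_t>s\}\Big]=O(\sigma^2\kappa\eta T).$$
The failure event adds $O(1)$ to the expectations. Now consider three policies.

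1. Pulling an arm that maximizes $\langle v_j,\cdot\rangle$ costs at most $2\,\mathbb E\sum E_t=O(\sigma\kappa T)+O(1)$.
2. BAND$(s,\sigma^2\kappa\eta T)$, with references $v_j$ and rewards $r'_t$, costs $O(\sigma\sqrt{k\eta\kappa}\,T+d\sqrt{T\ln T})$ by Lemma 1.
3. WIDE$(C)$, with rewards $r_t'$ and $C$ a sufficiently large absolute multiple of $\sigma\eta T$, costs $O\big(\sigma\eta dT\ln(e+k/(\sigma\eta d^2))+d\sqrt T\ln T\big)$ by the proof of Theorem 2.

Run the policy with the smallest bound. For large $T$, the sublinear terms are absorbed into $\Psi(\sigma\eta T,\sigma\kappa)$, which is linear in $T$. □
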